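# Approximation of optimal feedback control with nearly optimal complexity: a linear programming approach

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finite horizon optimal control of a deterministic system with $n$ states and with controls in a cube of dimension $m\ge1$. The dynamics and the costs are only assumed to be bounded and Lipschitz in all arguments. We ask how much work is needed to find a sampled feedback law that is within $\varepsilon$ of optimal from every initial time and every state in a given cube. For fixed dimensions and horizon, and in the real-number model of computation, the answer is $\varepsilon^{-(n+m+1)}$ up to logarithmic factors. This is the cost of tabulating the data on a mesh of size $\varepsilon$. We prove that (a) a randomized algorithm, whose output is always correct, constructs such a law and a uniform approximation of the value function with this expected work, and (b) no algorithm, randomized or not, can construct such a law offline from essentially fewer evaluations of the data. The law itself is deterministic and is evaluated in polylogarithmic time. The same exponent is exact for the deterministic computation of a single optimal value.

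**Keywords** Optimal feedback control · Hamilton–Jacobi–Bellman equation · Computational complexity · Linear programming

**AMS Subject Classifications** 49L20 · 49N35 · 49M25 · 65Y20

## 1 Introduction

Dynamic programming is the classical route from an optimal control problem to a feedback law. One computes the value function, which is the viscosity solution of a Hamilton–Jacobi–Bellman (HJB) equation, and reads the control off from it [5]. The price is a grid in the state space, and what can be computed depends on how fine this grid must be.

Guo and Wu [18] carried out this program for finite horizon problems with Lipschitz data. They use the semi-Lagrangian scheme with time step $h$ and piecewise linear interpolation on a mesh of size $k$. They bound the effect of the space discretization by $O(k/h)$ for the value and by $O(k/h^2)$ for the cost of the synthesized control. With $n$ states, $m$ controls, and time and control steps of order $\varepsilon$, the latter bound calls for $k\sim\varepsilon^3$, hence for $\varepsilon^{-(3n+m+1)}$ operations. In their numerical example, however, all three steps have the same order. It is natural to ask whether steps of the same order can suffice in general.

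For the value, the space error of this scheme is in fact $O(k/\sqrt h)$ [16]. Even granting first order in time, this leads to $\varepsilon^{-(3n/2+m+1)}$ operations. Bounds of order $h+k$ are stated in [3,15] in terms of additional regularity of the controls, but no such bound holds for all Lipschitz data. To see this, take $y'=1/2$ on $[0,1]$ with final cost $\min(|y|,1)$ and $h=k=1/N$, where $N$ is even. The value at $y(0)=-1/2$ is zero. The scheme returns $h$ times the mean absolute deviation of a binomial variable with parameters $N$ and $1/2$, which has order $\sqrt h$.

This is the familiar order $1/2$ of monotone schemes [13]. Filtered schemes [7] keep that guarantee but do not improve it for Lipschitz solutions. Tree methods [2] prune at distance $h^2$, and the estimates for max-plus methods [1] need more regularity. One-pass methods [26] reduce the work per node but not the number of nodes. Chow and Tsitsiklis [10,11] determined the complexity of dynamic programming for discrete-time stochastic problems with Lipschitz transition densities. We know of no corresponding published result for controlled differential equations, where there are no densities and the number of steps grows with the accuracy. This paper gives one.

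Let $T>0$ and $\mathbb U=[0,1]^m$ with $m\ge1$. Consider the system

$$y'(t)=f(y(t),t,u(t)),\quad t\in(s,T],\qquad y(s)=z\in\mathbb R^n, \tag{1.1}$$

with measurable controls $u:[s,T]\to\mathbb U$. The cost functional and the value function are

$$J_{z,s}(u)=\int_s^TL(y(t),t,u(t))\,dt+\psi(y(T)),\qquad w(z,s)=\inf_uJ_{z,s}(u). \tag{1.2}$$

We write $\|\cdot\|$ for the $\ell^1$ norm. Our only hypothesis is that

$$f,\ L,\ \psi\ \text{ are bounded by } M \text{ and are } M\text{-Lipschitz in all their arguments.} \tag{1.3}$$

Then $w$ is bounded and Lipschitz [5]. Compared with [18], we require Lipschitz dependence on $u$, and we do not require an invariant polyhedron. Other compact convex control sets reduce to a cube by composing the data with the projection onto the set, when that projection is available.

Fix a cube $\Omega\subset\mathbb R^n$ of initial states.

**Definition 1.1** A *feedback law* consists of sampling times $s_j=jT/N$ and a map $\kappa:\mathbb R^n\times\{0,\dots,N-1\}\to\mathbb U$. It applies the control $\kappa(y(s_j),j)$ to (1.1) on $[s_j,s_{j+1})$. If the initial time $s$ lies in $(s_j,s_{j+1})$, it applies $\kappa(z,j)$ on $[s,s_{j+1})$. The law is *$\varepsilon$-optimal* if the resulting cost is at most $w(z,s)+\varepsilon$ for all $(z,s)\in\Omega\times[0,T)$.

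Algorithms work with real numbers. An arithmetic operation, a comparison, an exponential, a logarithm, a memory access, a uniform random draw, and an evaluation of $f$, $L$ or $\psi$ each count as one operation. Points are located in grids by bisection. The parameters $n,m,T,M,\Omega$ are fixed and known, and all constants may depend on them. The symbol $\tilde O$ hides such a constant and a power of $\log(1/\varepsilon)$.

**Theorem 1.1** *There is a randomized algorithm that, for all data satisfying (1.3) and all $\varepsilon\in(0,1/2)$, stops after an expected number*

$$\tilde O\big(\varepsilon^{-(n+m+1)}\big)$$

*of operations and returns a table. Whatever the random draws, the table defines an $\varepsilon$-optimal feedback law $\kappa$ and a function $W$ with $|W-w|\le\varepsilon$ on $\Omega\times[0,T)$. Each value of $\kappa$ or $W$ is obtained from the table deterministically in $\tilde O(1)$ operations, without evaluating the data.*

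**Theorem 1.2** *Under (1.3), for a given $(z,s)\in\Omega\times[0,T)$, the number $w(z,s)$ can be computed to accuracy $\varepsilon$ deterministically in $\tilde O(\varepsilon^{-(n+m+1)})$ operations.*

**Theorem 1.3** *There is $c>0$ such that the following hold for all small $\varepsilon$.*

(i) *Suppose that a possibly randomized algorithm returns, for all data satisfying (1.3), a feedback law that is evaluated without access to the data and is $\varepsilon$-optimal with probability at least $1/2$. Then, for some data, it makes at least $c\varepsilon^{-(n+m+1)}$ evaluations in expectation.*

(ii) *A deterministic algorithm that computes $w(z,0)$ to accuracy $\varepsilon$, for a given $z\in\Omega$ and all data satisfying (1.3), makes at least $c\varepsilon^{-(n+m+1)}$ evaluations for some data.*

The upper bounds rest on three constructions.

(a) We replace the discrete Bellman equation by inequalities, and linear interpolation by interpolation of logarithmic degree. The resulting linear program has error $O(h\log(1/h))$ when the time, space and control steps all equal $h$.

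(b) The program cannot be solved by the usual backward sweep. We solve it by an iteration that visits the control grid of mesh $2^{-\ell}$ only once in $2^\ell$ steps. The total work is nearly linear in the size of the program.

(c) We turn its approximate multipliers into a random walk that has no numerical diffusion. The walks that pass a computable test are assembled into one feedback law.

Several ingredients come from earlier work. Linear programs over subsolutions are classical [14,22,27], and rates for their polynomial approximations are studied in [19]. Perturbing the coefficients and mollifying to obtain smooth subsolutions is Krylov's method [21]. In (b) we adapt Sherman's regularizer [24] (see also [12]), the multi-timescale extrapolation and mixtures of Bregman divergences of Zhang and Jaillet [28], entropies on trees [9], and the multilevel generating system of [8]. The walk in (c) serves as a guide in the sense of [20], and feedback from stored trajectories appears in [25].

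Section 2 treats the time discretization and Sect. 3 the linear program. Section 4 solves the program and proves Theorem 1.2. Section 5 constructs the feedback law. Section 6 assembles the algorithm and proves Theorems 1.1 and 1.3. Section 7 contains concluding remarks.

## 2 Time-discretization scheme

After affine changes of variables, we may assume that $T=1$, that $M\ge1$, and that all trajectories starting in $\Omega$ stay in $[0,1/2]^n$. In the data, replace each coordinate $x_i$ by $\operatorname{dist}(x_i,\mathbb Z)$. This preserves (1.3) and does not affect those trajectories. Thus, until Sect. 6.2, the data are $\mathbb Z^n$-periodic in $x$.

Let $N=2^p$ be larger than a suitable constant, and put $h=1/N$ and $s_j=jh$. The letter $C$ denotes constants independent of $N$. We write $a\lesssim b$ for $a\le Cb(\log N)^C$. The numbered constants $C_0,C_1,\dots$ can be computed from the fixed parameters.

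For $0\le\ell\le p$, let $\mathcal T_\ell$ be the family of the $2^{m\ell}$ dyadic subcubes of $\mathbb U$ of side $2^{-\ell}$. Let $u_\alpha$ be the center of $\alpha$, and set $\mathbb U_h=\{u_\alpha:\alpha\in\mathcal T_p\}$. For a sequence $\mathbf u=(u_j,\dots,u_{N-1})$ in $\mathbb U_h$, define

$$J_j(z,\mathbf u)=\sum_{i=j}^{N-1}hL(y_i,s_i,u_i)+\psi(y_N),\qquad y_j=z,\quad y_{i+1}=y_i+hf(y_i,s_i,u_i).$$

The functions $w_j(z)=\min_{\mathbf u}J_j(z,\mathbf u)$ satisfy $|w_j|\le2M$ and

$$w_j(z)=\min_{u\in\mathbb U_h}\{hL(z,s_j,u)+w_{j+1}(z+hf(z,s_j,u))\},\qquad w_N=\psi. \tag{2.1}$$

Define $\Lambda_N=M$ and $\Lambda_j=hM+(1+hM)\Lambda_{j+1}$. Then $\Lambda_j\le\Lambda_0\le(M+1)e^M$.

**Proposition 2.1** *The following hold.*

(i) *The functions $J_j(\cdot,\mathbf u)$ and $w_j$ are $\Lambda_j$-Lipschitz.*

(ii) *Suppose that $\|Y_j-z\|\le\delta$, and that $\|x_i'-Y_i\|\le\delta$ and $Y_{i+1}=Y_i+hf(x_i',s_i,u_i)$ for $j\le i<N$. Then*

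$$\Big|\sum_{i=j}^{N-1}hL(x_i',s_i,u_i)+\psi(Y_N)-J_j(z,\mathbf u)\Big|\le C\delta.$$

(iii) *The piecewise constant control $u$ with values $\mathbf u$ satisfies $|J_{z,s_j}(u)-J_j(z,\mathbf u)|\le Ch$.*

*Proof* Part (i) follows by backward induction. In (ii) we have $\|Y_{i+1}-y_{i+1}\|\le(1+hM)\|Y_i-y_i\|+hM\delta$. Hence $\|Y_i-y_i\|\le C\delta$, and the costs are compared term by term. Part (iii) follows in the same way from the $O(h^2)$ local error of Euler's method. □

The next estimate needs no convexity. Its proof is a form of sum-up rounding [23] and uses the following theorem of Bárány and Grinberg [4]. *If $A_1,A_2,\dots$ are subsets of the unit ball of a $d$-dimensional normed space and $0\in\operatorname{conv}A_i$ for every $i$, then there are $a_i\in A_i$ whose partial sums all have norm at most $2d$.*

**Theorem 2.1** *For all $z$ and $j$, $|w_j(z)-w(z,s_j)|\le Ch$.*

*Proof* Proposition 2.1(iii) gives $w(z,s_j)\le w_j(z)+Ch$.

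Conversely, let $u(\cdot)$ be any control, with trajectory $y(\cdot)$ from $(z,s_j)$, and put $F=(f,L)$. The vector

$$\bar F_i=h^{-1}\int_{s_i}^{s_{i+1}}F(y(s_i),s_i,u(t))\,dt$$

lies in the convex hull of $F(y(s_i),s_i,\mathbb U)$. Apply the theorem above to the sets $F(y(s_i),s_i,\mathbb U)-\bar F_i$, and move the selected controls to nearest points $u_i\in\mathbb U_h$. For every $l$ this gives

$$\Big\|\sum_{i=j}^{l-1}hF(y(s_i),s_i,u_i)-\int_{s_j}^{s_l}F(y(t),t,u(t))\,dt\Big\|\le Ch.$$

Proposition 2.1(ii) therefore applies with $Y_j=z$, $x_i'=y(s_i)$ and $\delta=Ch$. It yields $J_j(z,\mathbf u)\le J_{z,s_j}(u)+Ch$. □

## 3 Space-discretization scheme

Put

$$G=h\mathbb Z^n,\qquad q=4p,\qquad\sigma=(q+3)h,\qquad\eta=2^nh^4.$$

Thus $\sigma=O(h\log(1/h))$.

In one dimension, interpolate a grid function on each cell by the polynomial through the $q/2$ nearest nodes on either side. Let $I$ be the tensor product of these operators. For $x\in G$ and $b\in\mathbb R^n$,

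$$I\phi(x+b)=\sum_{l\in G}\lambda_l(b)\phi(x+l).$$

The weights sum to one and vanish for $\|l-b\|_\infty>qh$. Some of them are negative. They satisfy

$$|\lambda_l|\le1,\qquad \lambda_l\text{ is }(2q^2/h)\text{-Lipschitz}. \tag{3.1}$$

It suffices to check (3.1) in one dimension with unit spacing. Put $r=q/2$, and by symmetry let $b\in[0,1/2]$. The numerator of a Lagrange weight is at most $(r-b)\prod_{i=1}^{r-1}(i^2-b^2)\le r!(r-1)!$ in absolute value, and its denominator is at least $r!(r-1)!$. The Lipschitz bound follows from Markov's inequality on each cell and continuity at the nodes.

Let $\beta_i$ be the convolution of $i$ copies of the uniform density on $[-1,1]$, and define

$$K(y)=\prod_{i=1}^nh^{-1}\beta_{q+2}(y_i/h).$$

This is an even probability density supported in $\|y\|_\infty\le(q+2)h$. For $i\ge2$ the integer translates of $\beta_i$ sum to one, so $\sum_{x\in G}h^nK(x-y)=1$ for every $y$. For bounded functions $g$ on $\mathbb R^n$ and $\phi$ on $G$, set

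$$Sg(x)=\int K(y-x)g(y)\,dy,\qquad A\phi(y)=\sum_{x\in G}h^nK(x-y)\phi(x).$$

**Lemma 3.1** *For all $y,b\in\mathbb R^n$:*

(i) $|ISg(b)-Sg(b)|\le\eta\|g\|_\infty$;

(ii) $\big|\sum_{x\in G}h^nK(x-y)I\phi(x+b)-A\phi(y+b)\big|\le\eta\|\phi\|_\infty$.

*Proof* Put $E(y,b)=\sum_l\lambda_l(b)K(y-l)-K(y-b)$. We claim that

$$\sum_{x\in G}h^n|E(x+y,b)|\le\eta\quad\text{for all }y,b. \tag{3.2}$$

Consider first one dimension and unit spacing. We have

$$\beta_{q+2}^{(q)}(t)=2^{-q}\sum_{i=0}^q(-1)^i\binom qi\beta_2(t+q-2i),$$

so $\sum_{x\in\mathbb Z}|\beta_{q+2}^{(q)}(x+t)|\le1$ for every $t$. By the Hermite–Genocchi formula, the interpolation error of a $C^q$ function at $b$ is the nodal polynomial at $b$, divided by $q!$, times an average of the $q$-th derivative. The averaging measure does not depend on the function. On the central cell the nodal polynomial is at most $\prod_{i=1}^{q/2}(i-\frac12)^2\le2^{-q}q!$ in absolute value. Hence the one-dimensional sum in (3.2) is at most $2^{-q}=h^4$. Expanding the tensor product gives the bound $(1+h^4)^n-1\le\eta$, which proves (3.2).

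Integrating (3.2) over a cell gives $\int|E(y,b)|\,dy\le\eta$. The difference in (i) is $\int E(y,b)g(y)\,dy$. The difference in (ii) is $\sum_xh^nE(x-y,b)\phi(x)$. Both assertions follow. □

The unknown of the scheme is a family $\phi=(\phi_0,\dots,\phi_{N-1})$ of periodic functions on $G$. By convention, $I\phi_N$ means $\psi$.

A *site* is a triple $v=(j,x,x')$ with $0\le j<N$, $x,x'\in G$ and $\|x-x'\|_\infty\le\sigma$. We identify sites that differ by a common integer translation of $x$ and $x'$, so there are $\lesssim N^{n+1}$ of them. For $u\in\mathbb U$, write $f_{v,u}=f(x',s_j,u)$ and $L_{v,u}=L(x',s_j,u)$. Define the residuals and the defect by

$$r_{v,u}(\phi)=hL_{v,u}+I\phi_{j+1}(x+hf_{v,u})-\phi_j(x),\qquad D(\phi)=N\max_{v,\ u\in\mathbb U_h}\max\{0,-r_{v,u}(\phi)\}.$$

The scheme is the linear program

$$w^h_j(z)=\max\{A\phi_j(z):\ \|\phi\|_\infty\le N,\ \ r_{v,u}(\phi)\ge0\text{ for all sites }v\text{ and all }u\in\mathbb U_h\}. \tag{3.3}$$

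The data are read at $x'$ and applied at $x$. This allows all nodes under one kernel to be moved with the same velocity, which is the situation of Lemma 3.1(ii).

Put $C_0=2nM(1+\Lambda_0)$. By (2.1) and Proposition 2.1(i), for $u\in\mathbb U_h$ and $\|y-x'\|_\infty\le2\sigma$,

$$e_{v,u}(y):=hL_{v,u}+w_{j+1}(y+hf_{v,u})-w_j(y)+C_0h\sigma\ge0. \tag{3.4}$$

**Lemma 3.2** *Let $C_1=C_0+2^{n+1}M$ and $\phi_j^*=Sw_j-C_1\sigma(2-s_j)$. For every site $v=(j,x,x')$ and every $u\in\mathbb U_h$,*

$$r_{v,u}(\phi^*)\ge\int K(y-x)e_{v,u}(y)\,dy\ge0.$$

*Proof* The integral is nonnegative by (3.4). It equals $hL_{v,u}+Sw_{j+1}(x+hf_{v,u})-Sw_j(x)+C_0h\sigma$.

If $j<N-1$, Lemma 3.1(i) shows that the residual exceeds the integral by at least $(C_1-C_0)h\sigma-2M\eta\ge0$. If $j=N-1$, the bound $|S\psi-\psi|\le nM\sigma$ shows that the excess is at least $C_1\sigma(1+h)-C_0h\sigma-nM\sigma\ge0$. □

**Lemma 3.3** *There is $C_2\ge1$ such that, for all $z$, all $j<N$ and all $\phi$ with $\|\phi\|_\infty\le N$,*

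$$|A\phi_j^*(z)-w_j(z)|\le C_2\sigma,\qquad A\phi_j(z)-D(\phi)\le w_j(z)+C_2\sigma.$$

*Proof* The first estimate holds because $w_j$ is Lipschitz.

For the second, let $\mathbf u$ be optimal for $w_j(z)$. Put $Y_j=z$. Successively, let $x_i'$ be a node nearest to $Y_i$ and put $Y_{i+1}=Y_i+hf(x_i',s_i,u_i)$. If $K(x-Y_i)\ne0$, then $(i,x,x_i')$ is a site, and its residual for $u_i$ is at least $-hD(\phi)$. Multiply this inequality by $h^nK(x-Y_i)$ and sum over $x$. For $i<N-1$, Lemma 3.1(ii) gives

$$A\phi_i(Y_i)\le hL(x_i',s_i,u_i)+hD(\phi)+A\phi_{i+1}(Y_{i+1})+N\eta.$$

For $i=N-1$ the last two terms are replaced by $\psi(Y_N)+nM\sigma$. Sum over $i$, note that $N^2\eta=2^nh^2$, and apply Proposition 2.1(ii). □

**Theorem 3.1** *The scheme (3.3) satisfies $|w_j^h(z)-w(z,s_j)|\le Ch\log(1/h)$ for all $z$ and all $j<N$.*

*Proof* By Lemma 3.2, $\phi^*$ is feasible. Lemma 3.3 then gives $|w_j^h-w_j|\le C_2\sigma$, and Theorem 2.1 completes the proof. □

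## 4 Solution of the discrete scheme

The program (3.3) has $\lesssim N^{n+m+1}$ constraints. The iteration below takes about $N$ steps, so it cannot afford to visit all of them at each step. It uses the fact that refining the control grid from level $\ell-1$ to level $\ell$ changes the coefficients only by about $2^{-\ell}$.

### 4.1 A multirate iteration

Let $\mathcal V$ and $\mathcal I$ be finite sets. Suppose that $\mathcal I$ is covered by subsets $\mathcal S_v$, $v\in\mathcal V$, each with at most $\nu$ elements. For $v\in\mathcal V$ and $\alpha\in\mathcal T_\ell$, let $a_{v,\alpha}\in\mathbb R^{\mathcal I}$ be supported in $\mathcal S_v$, with

$$\|a_{v,\alpha}\|_\infty\le\Gamma2^{-\ell}. \tag{4.1}$$

The variables are $\xi\in[-1,1]^{\mathcal I}$ and a probability vector $\pi$ on $\mathcal V\times\mathcal T_p$. For $\alpha\in\mathcal T_\ell$, let $\pi_{v,\alpha}$ be the total mass of the pairs $(v,\alpha')$ with $\alpha'\in\mathcal T_p$ and $\alpha'\subset\alpha$. Put $\pi_v=\pi_{v,\mathbb U}$. Given vectors $c$ and $c'$, consider the game

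$$\mathcal G(\xi,\pi)=c\cdot\xi+c'\cdot\pi+\sum_{\ell=0}^pB_\ell(\xi,\pi),\qquad B_\ell(\xi,\pi)=\sum_v\sum_{\alpha\in\mathcal T_\ell}\pi_{v,\alpha}\,a_{v,\alpha}\cdot\xi.$$

For $\zeta=(\xi,\pi)$ and $\zeta'=(\xi',\pi')$, set

$$g(\zeta)=c'\cdot\pi-c\cdot\xi,\qquad\omega_\ell(\zeta,\zeta')=B_\ell(\xi,\pi')-B_\ell(\xi',\pi).$$

The forms $\omega_\ell$ are skew-symmetric, and

$$\mathcal G(\xi',\pi)-\mathcal G(\xi,\pi')=g(\zeta-\zeta')+\sum_\ell\omega_\ell(\zeta,\zeta-\zeta'). \tag{4.2}$$

Define

$$Q_v(\xi)=\frac1\nu\sum_{i\in\mathcal S_v}\xi_i^2,\qquad R_\ell(\zeta)=\sum_v\pi_vQ_v(\xi)+10\sum_v\sum_{\alpha\in\mathcal T_\ell}\pi_{v,\alpha}\log\pi_{v,\alpha}.$$

For $\pi>0$, let $V_\ell(\zeta,\zeta')=R_\ell(\zeta')-R_\ell(\zeta)-\nabla R_\ell(\zeta)\cdot(\zeta'-\zeta)$. Finally, put $\tau_\ell=8\Gamma\nu2^{-\ell}$ and $\bar\tau_\ell=\tau_\ell+\dots+\tau_p$.

**Lemma 4.1** *We have $V_\ell\ge0$. For admissible $\zeta_1,\zeta_2,\zeta_3$ with $\pi_1,\pi_2>0$,*

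$$|\omega_\ell(\zeta_2-\zeta_1,\zeta_3-\zeta_2)|\le\tfrac12\tau_\ell\big(V_\ell(\zeta_1,\zeta_2)+V_\ell(\zeta_2,\zeta_3)\big).$$

*Proof* For a pair $\zeta,\zeta'$, put $\delta=\xi'-\xi$ and

$$X=\sum_v(\pi_v+\pi_v')Q_v(\delta),\qquad Y=\sum_v\sum_{\alpha\in\mathcal T_\ell}\Big(\sqrt{\pi'_{v,\alpha}}-\sqrt{\pi_{v,\alpha}}\Big)^2.$$

The first part of $R_\ell$ contributes to $V_\ell(\zeta,\zeta')$ the amount

$$\frac X2+\sum_v(\pi_v'-\pi_v)\,\frac1\nu\sum_{i\in\mathcal S_v}\delta_i\,\frac{3\xi_i+\xi_i'}2 .$$

The factor that multiplies $\pi_v'-\pi_v$ is at most $2\sqrt{Q_v(\delta)}$ in absolute value. By the Cauchy–Schwarz inequality, the contribution is at least $X/2-2\sqrt{2XY}$. The second part of $R_\ell$ contributes ten times a relative entropy, which is at least $10Y$. Therefore

$$V_\ell(\zeta,\zeta')\ge X/4+2Y,\qquad\text{and so}\qquad X+3Y\le4V_\ell(\zeta,\zeta'). \tag{4.3}$$

By (4.1), $|a_{v,\alpha}\cdot\delta|\le\Gamma\nu2^{-\ell}\sqrt{Q_v(\delta)}$, and $Q_v(\delta)\le4$. For numbers $a,b\ge0$ and $Q\in[0,4]$, with $d=|\sqrt a-\sqrt b|$, we have

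$$|a-b|\sqrt Q\le2d\sqrt{aQ}+2d^2\le aQ+3d^2.$$

Use this with $a=(\pi_2)_{v,\alpha}$. With subscripts indicating the pair, we obtain

$$|B_\ell(\xi_3-\xi_2,\pi_2-\pi_1)|\le\Gamma\nu2^{-\ell}(X_{23}+3Y_{12}),$$

$$|B_\ell(\xi_2-\xi_1,\pi_3-\pi_2)|\le\Gamma\nu2^{-\ell}(X_{12}+3Y_{23}).$$

Add these inequalities and apply (4.3). □

**Proposition 4.1** *For every positive multiple $P$ of $N$, one can compute deterministically a pair $(\hat\xi,\hat\pi)$ with*

$$\max_\xi\mathcal G(\xi,\hat\pi)-\min_\pi\mathcal G(\hat\xi,\pi)\le\frac{C\Gamma\nu\,p\log(|\mathcal V|N^m)}P$$

*in $O\big(\nu|\mathcal V|P(pN^{m-1}+\log P)\big)$ operations.*

*Proof* We define the iteration, show how to perform one step, estimate the gap, and count the operations.

*The iteration.* Let $\zeta_0$ consist of $\xi=0$ and the uniform $\pi$, and put $\zeta_t=\zeta_0$ for $t\le0$. The blocks of level $\ell$ are

$$\mathcal B_{\ell,b}=\{(b-1)2^\ell+1,\dots,b2^\ell\},\qquad b\in\mathbb Z.$$

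Let $\bar\zeta_{\ell,b}$ be the mean of $\zeta_t$ over $\mathcal B_{\ell,b}$, and put $\tilde\zeta_{\ell,b}=2\bar\zeta_{\ell,b-1}-\bar\zeta_{\ell,b-2}$. For $t=1,\dots,P$, the point $\zeta_t$ will approximately minimize

$$\Phi_t(\zeta)=g(\zeta)+\sum_{\ell=0}^p\Big[\omega_\ell(\tilde\zeta_{\ell,b},\zeta)+\tau_\ell2^{-\ell}\sum_{t'\in\mathcal B_{\ell,b-1}}V_\ell(\zeta_{t'},\zeta)\Big].$$

In the $\ell$-th term, $b$ is determined by $t\in\mathcal B_{\ell,b}$. The precise requirement is that $\pi_t>0$ and

$$\nabla\Phi_t(\zeta_t)\cdot(\zeta_t-\zeta')\le64\Gamma\nu/P\quad\text{for all admissible }\zeta'. \tag{4.4}$$

The output is the mean of $\zeta_1,\dots,\zeta_P$.

*One step.* Up to a constant,

$$\Phi_t=\theta\cdot\xi+\bar\tau_0\sum_v\pi_vQ_v(\xi)+\sum_\ell\sum_v\sum_{\alpha\in\mathcal T_\ell}\pi_{v,\alpha}\big(\theta_{v,\alpha}+10\tau_\ell\log\pi_{v,\alpha}\big).$$

Here we assign $c'$ to level $p$, and the part of the $\ell$-th term that is linear in $\pi$ to level $\ell$. The numbers $\theta_{v,\alpha}$ with $\alpha\in\mathcal T_\ell$ are then constant on each block of level $\ell$.

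Put $\Theta_{v,\alpha}=\theta_{v,\alpha}$ for $\alpha\in\mathcal T_p$. For $\alpha\in\mathcal T_{\ell-1}$, with children $\alpha'\in\mathcal T_\ell$, put

$$\Theta_{v,\alpha}=\theta_{v,\alpha}-10\bar\tau_\ell\log\sum_{\alpha'}\exp\Big(-\frac{\Theta_{v,\alpha'}}{10\bar\tau_\ell}\Big). \tag{4.5}$$

Minimize in $\pi$ from the leaves to the root. By induction, once its descendants have been optimized, a node $\alpha'\in\mathcal T_\ell$ contributes $\pi_{v,\alpha'}(\Theta_{v,\alpha'}+10\bar\tau_\ell\log\pi_{v,\alpha'})$. Hence the minimizer for fixed $\xi$ is given by

$$\frac{\pi_{v,\alpha'}}{\pi_{v,\alpha}}\propto\exp\Big(-\frac{\Theta_{v,\alpha'}}{10\bar\tau_\ell}\Big),\qquad\pi_v\propto\exp\Big(-\frac{\Theta_{v,\mathbb U}}{10\bar\tau_0}-\frac{Q_v(\xi)}{10}\Big). \tag{4.6}$$

Call it $\pi(\xi)$. For fixed $\pi$, the minimizing $\xi_i$ is the projection onto $[-1,1]$ of

$$-\nu\theta_i\Big/\Big(2\bar\tau_0\sum_{v:\,i\in\mathcal S_v}\pi_v\Big).$$

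Let $\xi\mapsto\xi^+$ be the composition of the two minimizations. A change of $\delta$ in $\xi$, in the maximum norm, changes $Q_v$ by at most $2\delta$ and $\log\pi_v$ by at most $2\delta/5$. Since $a\mapsto\min(1,e^{-a})$ is $1$-Lipschitz, it changes $\xi^+$ by at most $2\delta/5$. So $O(\log P)$ repetitions give $\|\xi^+-\xi\|_\infty\le1/P$.

We take $\zeta_t=(\xi^+,\pi(\xi))$. The optimality condition in $\xi$ holds exactly at this point. The condition in $\pi$ holds after changing each component of the gradient by at most $2\bar\tau_0/P$. As $\bar\tau_0\le16\Gamma\nu$, this proves (4.4).

*The gap.* Fix $\zeta'$. By the three-point identity for $V_\ell$, inequality (4.4) says that

$$\begin{aligned}&g(\zeta_t-\zeta')+\sum_\ell\omega_\ell(\tilde\zeta_{\ell,b},\zeta_t-\zeta')\\&\quad\le\frac{64\Gamma\nu}P+\sum_\ell\tau_\ell2^{-\ell}\sum_{t'\in\mathcal B_{\ell,b-1}}\big[V_\ell(\zeta_{t'},\zeta')-V_\ell(\zeta_t,\zeta')-V_\ell(\zeta_{t'},\zeta_t)\big].\end{aligned} \tag{4.7}$$

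Fix $\ell$ and put $b^*=P2^{-\ell}$. For the estimates only, let block $b^*+1$ consist of copies of $\zeta'$. Let $d_b$ be the mean of $V_\ell(\zeta_{t'},\zeta_t)$ over $t'$ in block $b-1$ and $t$ in block $b$. Summed over $1\le t\le P$, the $\ell$-th term on the right of (4.7) equals

$$2^\ell\tau_\ell\Big[V_\ell(\zeta_0,\zeta')-\sum_{b=1}^{b^*+1}d_b\Big]. \tag{4.8}$$

Put $\Delta_b=\bar\zeta_{\ell,b}-\bar\zeta_{\ell,b-1}$, so that $\Delta_0=0$. Skew-symmetry and summation by parts give

$$\begin{aligned}\sum_{t=1}^P\omega_\ell(\zeta_t-\tilde\zeta_{\ell,b},\zeta_t-\zeta')&=2^\ell\sum_{b=1}^{b^*}\omega_\ell(\Delta_b-\Delta_{b-1},\bar\zeta_{\ell,b}-\zeta')\\&=-2^\ell\sum_{b=1}^{b^*}\omega_\ell(\Delta_b,\Delta_{b+1}).\end{aligned} \tag{4.9}$$

The expression $\omega_\ell(\zeta_2-\zeta_1,\zeta_3-\zeta_2)$ is affine in each of its three arguments separately. We may therefore average Lemma 4.1 over three consecutive blocks, which gives

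$$|\omega_\ell(\Delta_b,\Delta_{b+1})|\le\tfrac12\tau_\ell(d_b+d_{b+1}).$$

Thus (4.9) is absorbed by the negative terms in (4.8). The left side of (4.2) is affine in $\zeta$, so we conclude that

$$P\big[\mathcal G(\xi',\hat\pi)-\mathcal G(\hat\xi,\pi')\big]\le64\Gamma\nu+8\Gamma\nu\sum_\ell V_\ell(\zeta_0,\zeta').$$

Since $V_\ell(\zeta_0,\zeta')\le1+10\log(|\mathcal V|N^m)$, the bound on the gap follows.

*The work.* The vector $\pi_t$ is never formed. Each repetition of $\xi\mapsto\xi^+$ uses only the numbers $\pi_v$ and costs $O(\nu|\mathcal V|)$.

The coefficients of the $\ell$-th term of $\Phi_t$ are determined by the means, over the two preceding blocks of level $\ell$, of

$$\xi,\qquad Q_v(\xi),\qquad\sum_v\pi_v\nabla Q_v(\xi),\qquad\pi_{v,\alpha},\qquad\log\pi_{v,\alpha}\qquad(\alpha\in\mathcal T_\ell).$$

The means of the first three quantities are obtained from those over the two half-blocks. By (4.5) and (4.6), the ratio of $\pi_{v,\alpha}$ to the mass of its parent depends only on coefficients of levels at least $\ell$. It is therefore constant on a block of level $\ell$. Hence the means of the last two quantities are obtained from those of the parent over the two half-blocks.

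So the means, coefficients and values $\Theta$ of level $\ell$ are updated once per block, at cost $O(\nu|\mathcal V|2^{m\ell})$. Because $m\ge1$,

$$\sum_{\ell=0}^pP2^{-\ell}2^{m\ell}\le(p+1)PN^{m-1}.$$

Summing the contributions to $\theta$ costs $O(p\nu|\mathcal V|)$ per step. The output is the average of the block means of level $p$. This proves the operation count. □

### 4.2 Application to the scheme

Let $Z_0=(G\cap[0,1)^n)\times\{0,\dots,N-1\}$ be the set of starting nodes, and let $Z\subset Z_0$ be nonempty. Write $\langle\phi\rangle_Z$ for the mean of $A\phi_j(z)$ over $(z,j)\in Z$. For multipliers $\mu_{v,u}\ge0$, $u\in\mathbb U_h$, of total mass at most $N$, put

$$\mathcal L(\phi,\mu)=\langle\phi\rangle_Z+\sum_{v,u}\mu_{v,u}r_{v,u}(\phi).$$

Then $\min_\mu\mathcal L(\phi,\mu)=\langle\phi\rangle_Z-D(\phi)$. Set $\gamma=24C_2\sigma$.

**Theorem 4.1** *In $\lesssim N^{n+m+1}$ operations one can compute deterministically numbers $\underline w_j(z)$, $(z,j)\in Z$, and multipliers $\hat\mu\ge0$ of total mass at most $N$, such that:*

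(i) *$\underline w_j(z)\le w_j(z)$ on $Z$, and the mean of $w_j(z)-\underline w_j(z)$ over $Z$ is at most $3C_2\sigma$;*

(ii) *$\sum_{v,u}\hat\mu_{v,u}r_{v,u}(\phi^*)\le3C_2\sigma$;*

(iii) *$\mathcal L(\phi,\hat\mu)-\mathcal L(\phi^*,\hat\mu)\le3C_2\sigma$ whenever $\|\phi-\phi^*\|_\infty\le\gamma$.*

*Proof* For each $\ell=0,\dots,p$, take the multilinear hat functions of mesh $2^{-\ell}$ on $[0,1]\times(\mathbb R^n/\mathbb Z^n)$, omitting those centered at time $1$. List all of them as $H_i$, $i\in\mathcal I$, with levels $\ell(i)$. For $\xi\in[-1,1]^{\mathcal I}$ define

$$\phi_j^\xi(x)=\psi(x)+C_3\,p\sum_i2^{-\ell(i)}\xi_iH_i(s_j,x).$$

Then $\|\phi^\xi\|_\infty\le M+2C_3p\le N$.

We claim that, for $C_3$ large enough, every $\phi$ with $\|\phi-\phi^*\|_\infty\le\gamma$ has this form. The function $\chi(t,x)=w(x,t)-\psi(x)$ is Lipschitz and vanishes at $t=1$. Let $\chi_\ell$ be its multilinear interpolant of mesh $2^{-\ell}$, and put $\chi_{-1}=0$. Then $\chi_\ell-\chi_{\ell-1}$ is a combination of hats of level $\ell$ with coefficients $O(2^{-\ell})$. By Theorem 2.1, the remainder $\phi-\psi-\chi_p$ is $O(\sigma)=O(p2^{-p})$ on the grid, so it is absorbed by the hats of level $p$. This proves the claim.

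For a site $v=(j,x,x')$ we have $Nr_{v,u}(\phi^\xi)=Nr_{v,u}(\phi^0)+\tilde a_v(u)\cdot\xi$, where

$$\tilde a_v(u)_i=C_3\,p\,N2^{-\ell(i)}\sum_{l\in G}\lambda_l(hf_{v,u})\big[H_i(s_{j+1},x+l)-H_i(s_j,x)\big].$$

This also holds for $j=N-1$, since $H_i(1,\cdot)=0$. Only $l$ with $\|l\|_\infty\le(q+M)h$ occur. Let $\mathcal S_v$ consist of the hats that are nonzero at $(s_j,x)$ or at one of these points $(s_{j+1},x+l)$. These sets cover $\mathcal I$ and have $\lesssim1$ elements.

Each bracket above is at most $C2^{\ell(i)}qh$ in absolute value. By (3.1) and (1.3), the entries of $\tilde a_v(u)$ and their Lipschitz constants in $u$ are therefore $\lesssim1$. Put $a_{v,\mathbb U}=\tilde a_v(u_{\mathbb U})$, and put $a_{v,\alpha'}=\tilde a_v(u_{\alpha'})-\tilde a_v(u_\alpha)$ for each child $\alpha'$ of $\alpha$. Then (4.1) holds with $\Gamma\lesssim1$.

Let $\mathcal V$ consist of the sites and one extra element, for which all coefficients vanish. Put $\mu_{v,u_\alpha}=N\pi_{v,\alpha}$ for $\alpha\in\mathcal T_p$. The extra element carries the unused mass. Up to a constant, $\mathcal L(\phi^\xi,\mu)$ is now a game of the form $\mathcal G$, and its coefficients are computed in $\lesssim N^{n+m+1}$ operations. Proposition 4.1, with a suitable $P\lesssim N$, gives $\hat\phi=\phi^{\hat\xi}$ and $\hat\mu$ with gap at most $\sigma$ within the same bound.

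Let $\bar w$ be the mean of $w_j(z)$ over $Z$. By Lemmas 3.2 and 3.3 and the claim,

$$\begin{aligned}\bar w-C_2\sigma\le\langle\phi^*\rangle_Z\le\mathcal L(\phi^*,\hat\mu)&\le\max_{\|\phi-\phi^*\|_\infty\le\gamma}\mathcal L(\phi,\hat\mu)\\&\le\langle\hat\phi\rangle_Z-D(\hat\phi)+\sigma\le\bar w+2C_2\sigma.\end{aligned}$$

The two ends differ by $3C_2\sigma$, which gives (ii) and (iii). The same chain and Lemma 3.3 give (i) for $\underline w_j(z)=A\hat\phi_j(z)-D(\hat\phi)-C_2\sigma$. □

*Proof of Theorem 1.2* Let $Z$ consist of one starting node within $O(h)$ of $(z,s)$. By Theorems 4.1(i) and 2.1, the computed number is within $C\sigma$ of $w(z,s)$. Take $N=O(\varepsilon^{-1}\log(1/\varepsilon))$ so large that $C\sigma\le\varepsilon$. □

## 5 Approximation of optimal feedback control

### 5.1 Controls from the multipliers

In this subsection states are taken modulo $\mathbb Z^n$ and $K$ is periodized. Let $Z$ and $\hat\mu$ be as in Theorem 4.1. For $0\le j<N$ define the departure and arrival densities

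$$\rho_j(y)=\sum_{v=(j,x,x')}\sum_u\hat\mu_{v,u}K(y-x),$$

$$\tilde\rho_j(y)=\frac1{|Z|}\sum_{z:\,(z,j)\in Z}\sum_xh^nK(x-z)K(y-x)+\sum_{v=(j-1,x,x')}\sum_u\hat\mu_{v,u}K(y-x-hf_{v,u}).$$

The last sum is empty when $j=0$.

**Lemma 5.1** $\sum_{j=0}^{N-1}\|\tilde\rho_j-\rho_j\|_{L^1}\le1/4$.

*Proof* Let $g_j=\operatorname{sign}(\tilde\rho_j-\rho_j)$ and $\phi_j=\phi_j^*+\gamma Sg_j$. Then $\|\phi-\phi^*\|_\infty\le\gamma$. Replace $ISg_{j+1}$ by $Sg_{j+1}$ in the residuals, using Lemma 3.1(i) and the bound $N$ on the mass of $\hat\mu$. This gives

$$\mathcal L(\phi,\hat\mu)-\mathcal L(\phi^*,\hat\mu)\ge\gamma\Big[\sum_j\int g_j(\tilde\rho_j-\rho_j)\,dy-N\eta\Big].$$

By Theorem 4.1(iii), the sum is at most $1/8+N\eta\le1/4$. □

For $(z,j)\in Z$ we generate a control sequence by the following *walk*. Draw a node $x$ with probability $h^nK(x-z)$, and then draw $Y_j$ with density $K(\cdot-x)$. For $i=j,\dots,N-1$, draw a site $v_i=(i,x_i,x_i')$ and a control $u_i$ with probability

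$$\hat\mu_{v_i,u_i}K(Y_i-x_i)/\rho_i(Y_i), \tag{5.1}$$

and put $Y_{i+1}=Y_i+hf_{v_i,u_i}$. If $\rho_i(Y_i)=0$, abandon the walk.

The position $Y_i$ is never rounded to the grid. Randomness enters after the start only through the choice of the site and the control.

**Proposition 5.1** *There is $C_4$ with the following property. If $(z,j)$ is uniformly distributed on $Z$, then with probability at least $1/2$ the walk is completed and its controls satisfy*

$$J_j(z,\mathbf u)\le w_j(z)+C_4\sigma.$$

*Proof* For the proof only, declare the walk lost at time $i$, just before the draw (5.1), with probability $(1-\rho_i(Y_i)/\tilde\rho_i(Y_i))^+$. Almost surely, a walk that is never lost is completed.

We show by induction on $i$ that $Y_i$ has density at most $\tilde\rho_i$ on the event that the walk has started and was not lost before time $i$. For $i=0$ this is the definition of $\tilde\rho_0$. Suppose it holds at time $i$. Then the probability of being lost at time $i$ is at most $\int(\tilde\rho_i-\rho_i)^+$, and the density that remains is at most $\rho_i$. By (5.1), the remaining joint density of $(v_i,u_i,Y_i)$ at $(v,u,y)$ is at most

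$$\hat\mu_{v,u}K(y-x). \tag{5.2}$$

Translate by $hf_{v,u}$, sum over $(v,u)$, and add the walks that start at time $i+1$. The result is at most $\tilde\rho_{i+1}$, which completes the induction.

By Lemma 5.1, the walk is lost with probability at most $1/4$. We always have $\|Y_i-x_i'\|_\infty\le2\sigma$, so the numbers $e_{v_i,u_i}(Y_i)$ of (3.4) are nonnegative. By (5.2), Lemma 3.2 and Theorem 4.1(ii),

$$\mathbb E\Big[\mathbf 1_{\{\text{never lost}\}}\sum_{i=j}^{N-1}e_{v_i,u_i}(Y_i)\Big]\le\sum_{v,u}\hat\mu_{v,u}r_{v,u}(\phi^*)\le3C_2\sigma.$$

Hence, with probability at least $1/2$, the walk is never lost and the sum is at most $12C_2\sigma$. On this event the sum telescopes to give

$$\sum_{i=j}^{N-1}hL(x_i',s_i,u_i)+\psi(Y_N)\le w_j(Y_j)+12C_2\sigma.$$

Lift the walk to $\mathbb R^n$ with $\|Y_j-z\|_\infty\le2\sigma$, and apply Proposition 2.1(i) and (ii). □

We *accept* a completed walk from $(z,j)$ if

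$$J_j(z,\mathbf u)\le\underline w_j(z)+C_5\sigma,\qquad C_5=C_4+12C_2. \tag{5.3}$$

Both sides are computable.

**Corollary 5.1** *Every accepted sequence satisfies $J_j(z,\mathbf u)\le w_j(z)+C_5\sigma$. If one walk is run from each element of $Z$, the expected number of accepted walks is at least $|Z|/4$.*

*Proof* The first statement follows from $\underline w_j\le w_j$. By Theorem 4.1(i), the nonnegative difference $w_j(z)-\underline w_j(z)$ exceeds $12C_2\sigma$ on at most a quarter of $Z$. Combine this with Proposition 5.1. □

### 5.2 The feedback law

Suppose that an accepted sequence is available for every $(z,j)\in Z_0$. Compute its Euler trajectory $(y_i)$ in $\mathbb R^n$, starting from $y_j=z$, and its remaining costs $c_i=J_i(y_i,(u_i,\dots,u_{N-1}))$. For $i<N$, let $\mathcal P_i$ be the set of triples $(y_i,c_i,u_i)$ from all these trajectories that have started by time $i$. Define

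$$W_i(x)=\min_{(y,c,u)\in\mathcal P_i}\{c+\Lambda_i\|x-y\|\},\qquad W_N=\psi. \tag{5.4}$$

Let $\kappa(x,i)$ be the control $u$ of a minimizing triple.

**Theorem 5.1** *The law $\kappa$ is $C\sigma$-optimal, and $|W_j(z)-w(z,s)|\le C\sigma$ for $z\in\Omega$ and $s\in[s_j,s_{j+1})$. After $\lesssim N^{n+2}$ operations of preprocessing, each value of $W_i$ or $\kappa$ costs $\lesssim1$ operations.*

*Proof* Every triple in $\mathcal P_i$ satisfies $c\ge w_i(y)$, so $W_i\ge w_i$ by Proposition 2.1(i). Each $x\in[0,1]^n$ is within $nh$ of the starting point of a trajectory that begins at time $i$. Corollary 5.1 therefore gives $W_i\le w_i+C\sigma$ on $[0,1]^n$. The estimate for $W$ follows from Theorem 2.1.

Let $(y,c,u)$ attain the minimum in (5.4), and put $\delta=\|x-y\|$. Let $y^+=y+hf(y,s_i,u)$ and $c^+=c-hL(y,s_i,u)$ be the next point and the next remaining cost on the same trajectory. Then $W_{i+1}\le c^++\Lambda_{i+1}\|\cdot-y^+\|$ on $\mathbb R^n$, and this is also true when $i+1=N$. Consequently

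$$hL(x,s_i,u)+W_{i+1}(x+hf(x,s_i,u))\le c+\big[hM+(1+hM)\Lambda_{i+1}\big]\delta=W_i(x).$$

Now let $y(\cdot)$ be a closed-loop trajectory of (1.1). On each sampling interval, its increment and its running cost differ from their Euler approximations by $O(h^2)$. Since $W_{i+1}$ is $\Lambda_0$-Lipschitz,

$$\int_{s_i}^{s_{i+1}}L(y(t),t,u(t))\,dt+W_{i+1}(y(s_{i+1}))\le W_i(y(s_i))+Ch^2.$$

Summing shows that the cost from $(z,s_j)$ is at most $W_j(z)+Ch$. An incomplete first interval changes the cost and the state by $O(h)$. Hence $\kappa$ is $C\sigma$-optimal.

Finally, split (5.4) according to the $2^n$ closed orthants with vertex $x$. On the orthant where $x-y$ has sign vector $\varsigma$, the function to be minimized is $(c-\Lambda_i\varsigma\cdot y)+\Lambda_i\varsigma\cdot x$. This is a search for the point of least weight in an orthant, with weights that do not depend on $x$. For $P$ points in $\mathbb R^n$, a range tree answers such a query in $O(\log^nP)$ operations after $O(P\log^nP)$ operations of preprocessing [6,17]. There are $N$ sets $\mathcal P_i$, each with at most $N^{n+1}$ points. □

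## 6 Approximation algorithm

### 6.1 The algorithm

**Step 1: Choice of the mesh.** Take $N=2^p=O(\varepsilon^{-1}\log(1/\varepsilon))$ so large that the errors $C\sigma$ in Theorem 5.1 are at most $\varepsilon$. Put $Z=Z_0$.

**Step 2: Lower bounds and multipliers.** Compute $\underline w$ and $\hat\mu$ for the current set $Z$ by Theorem 4.1.

**Step 3: Certified trajectories.** Run one walk from each element of $Z$. Store the sequences that pass the test (5.3), and remove their starting nodes from $Z$. If $Z$ is not empty, return to Step 2.

**Step 4: The table.** Form the sets $\mathcal P_i$ and their range trees. Return $\kappa$, and return $W(z,s)=W_j(z)$ for $s\in[s_j,s_{j+1})$.

*Proof of Theorem 1.1* Whenever the algorithm stops, its output is correct by Corollary 5.1 and Theorem 5.1.

Step 2 costs $\lesssim N^{n+m+1}$ operations. Within the same bound we tabulate, for each site $v$, the partial sums of $\hat\mu_{v,u}$ over $u$. In (5.1) only $\lesssim1$ sites have nonzero weight. Once the site is drawn, the control is drawn by bisection in these partial sums. The kernel $K$ is an explicit spline of degree $q+1$ in each variable, and it is sampled by adding uniform variables. So a walk and its test cost $\lesssim N$ operations, and Step 3 costs $\lesssim N^{n+2}\le N^{n+m+1}$. Step 4 obeys the same bound.

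By Corollary 5.1, the expected size of $Z$ after $i$ rounds is at most $(3/4)^iN^{n+1}$. The expected number of rounds is therefore at most

$$\sum_{i\ge0}\min\{1,(3/4)^iN^{n+1}\}=O(\log N).$$

The expected total work is $\lesssim N^{n+m+1}$, which is $\tilde O(\varepsilon^{-(n+m+1)})$. □

### 6.2 Two examples

The following examples prove Theorem 1.3. After rescaling we take $T=1$ and $\Omega=[0,1]^n$. In both examples $\psi=0$, and $c_0>0$ is a constant small enough for (1.3) to hold.

*Proof of Theorem 1.3(i)* Let $f=0$ and $N=\lfloor c_0/(8\varepsilon)\rfloor$. Divide $\Omega\times[0,1]$ into $N^{n+1}$ equal cubes, called cells, and divide $\mathbb U$ into $N^m$ equal cubes. For each cell choose one control cube, uniformly and independently. Call the interior of their product a hidden box. Let $-L/c_0$ be the distance to the complement of the union of the hidden boxes. Then $-c_0/(2N)\le L\le0$.

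Let $z$ be the center of a spatial cube. The state stays at $z$. Using the centers of the chosen control cubes gives $w(z,0)\le-c_0/(4N)$. An $\varepsilon$-optimal law therefore has cost at most $-c_0/(8N)$. So its control $u_z(t)$ places $(z,t,u_z(t))$ in a hidden box for a set of times of measure at least $1/4$.

Suppose that the algorithm makes at most $P$ evaluations in expectation on every input. After it stops, add one evaluation in each cell, at $(z,t,u_z(t))$, with $t$ uniform in the time interval of the cell. Say that a cell is hit if some evaluation falls in its hidden box. The expected number of cells hit is then at least $N^{n+1}/8$.

Fix a cell, all random draws, and the choices in the other cells. Until the first hit in this cell, the run does not depend on its hidden box. Hence the first $\lfloor N^m/16\rfloor$ evaluations in the cell produce a hit with probability at most $1/16$. The expected number of cells that receive more evaluations is at most $16(P+N^{n+1})/N^m$. It follows that

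$$\frac{N^{n+1}}8\le\frac{N^{n+1}}{16}+\frac{16(P+N^{n+1})}{N^m}.$$

Thus $P\ge N^{n+m+1}/256-N^{n+1}$, which proves the claim for small $\varepsilon$. □

*Proof of Theorem 1.3(ii)* Let $g:[0,1]\to\mathbb R^n$ be a polygonal path through all the coordinate unit vectors and their negatives. Put

$$f(x,t,u)=c_0(1/2-t)^+g(u_1),$$

where $u_1$ is the first component of $u$. From $z$, piecewise constant controls reach at time $1/2$ every point of the ball $O=\{x:\|x-z\|\le c_0/8\}$. After that time the state does not move.

Run the algorithm with $L=0$, for which $w(z,0)=0$. Suppose that it evaluates $L$ on a set $X$ of $P$ points. The run is the same for

$$L'=-c_0\min\{1,\operatorname{dist}(\cdot,X)\}.$$

So the value for $L'$ is at least $-2\varepsilon$.

Take $\delta=c'(P+1)^{-1/(n+m+1)}$ with a small constant $c'>0$. The $\delta$-neighborhood of $X$ covers at most half of $O\times[1/2,1]\times\mathbb U$. By averaging, some $(x,u)\in O\times\mathbb U$ satisfies

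$$\int_{1/2}^1L'(x,t,u)\,dt\le-c_0\delta/4.$$

Steer the state to $x$ and then use the constant control $u$. Since $L'\le0$, the cost is at most $-c_0\delta/4$. Hence $\delta\le8\varepsilon/c_0$, which proves the claim. □

## 7 Concluding remarks and future works

For bounded Lipschitz data in fixed dimensions, constructing an $\varepsilon$-optimal feedback law costs no more, up to logarithms, than tabulating the data on a mesh of size $\varepsilon$, and this cost is necessary. The finer space meshes required by the estimates for linear interpolation are thus a feature of that scheme and not of the control problem.

The result is asymptotic. Our constants grow exponentially with the horizon, and the powers of the logarithm grow with the dimension. We count operations on real numbers and have not studied rounding errors or practical performance.

Two questions remain open here. First, we do not know whether the construction of the full feedback law can be made deterministic at the same cost. Randomness is used only in Step 3. Second, the iteration of Sect. 4 needs about $1/\varepsilon$ passes over the space-time grid, and this factor is absorbed by the control grid only because $m\ge1$. For a fixed finite set of controls, the data can be tabulated with $O(\varepsilon^{-(n+1)})$ evaluations. It would be interesting to know whether the control problem can then be solved at nearly that cost.
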